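# Beyond the Training Support: Self-Iteration Forces Extrapolation from Exponentially Small Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped model applies one block $k$ times and is supervised only on its final output. Xue et al. (2026) showed that this structure alone can force the correct label at one held-out point of a finite cycle. We ask how much of the domain it can recover. Our blocks are all smooth maps of the torus that obey a Lipschitz bound, a class that cannot extrapolate when $k=1$. For analytic expanding targets, and for generic smooth ones, we prove that fitting the labels on one small ball forces the correct prediction everywhere. The ball can be exponentially small in $k$. Under uniform smoothness bounds, the out-of-distribution (OOD) loss is at most a constant times the in-distribution (ID) loss raised to any power below one, and the power one fails. For the fixed target $x\mapsto Nx$, the critical radius is $\frac{\sqrt d}{2}N^{-1+1/k}$, up to a factor that tends to one as the Lipschitz budget becomes tight. The effect disappears without weight tying, smoothness, the Lipschitz bound, or expansion.

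## 1 Introduction

Looped Transformers reason by reapplying a shared block (Saunshi et al., 2025). If the block ranges over a class $\mathcal F$, then training with $k$ loops searches over $\mathcal F_k=\{g^{\circ k}:g\in\mathcal F\}$. Xue et al. (2026) observed that $\mathcal F_k$ can have an inductive bias even when $\mathcal F$ has none. They take all maps of an $n$-point set and a cyclic target. For suitable $n$ and $k$, the labels at $n-1$ points force the last one.

That example cannot recover three labels. Cut the cycle after three held-out points and reconnect the three paths in the other cyclic order. The new cycle fits the training data. It is conjugate to the target, so it lies in $\mathcal F_k$ whenever the target does. This leaves a basic question open:

*Can self-iteration of an unstructured class recover most of the domain? If so, how small can the training region be for a given number of iterations?*

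We answer both parts for continuous state spaces and expanding targets. The labels lie in a small region, but the unobserved intermediate states sweep out the whole space, and weight tying constrains the block at all of them. Counting constraints is not enough to conclude, since Lipschitz blocks can satisfy them all and still be wrong. We show that smooth blocks cannot. If the labels are analytic on the training region, every smooth block that fits them is analytic everywhere.

This gives a unique ID minimizer (Theorem 3.2), a bound on OOD loss in terms of ID loss (Theorem 3.3), and matching bounds on the size of the training region (Corollary 3.4). Proposition 3.5 shows why the hypotheses are needed.

## 2 Related Work

**Generalization of looped models.** Besides the cycle task, Xue et al. (2026) analyze a linear Transformer and a setting in which part of the class is assumed to transfer across distributions. Gatmiry et al. (2024) and Yang et al. (2026) analyze specific linear-attention blocks. Joshi et al. (2025) study the in-distribution sample complexity of learning an iterated generator. Our base class is nonparametric, and we derive transfer from the loop itself.

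**Identification from a small set.** Shumaylov et al. (2025) study fully observed trajectories. They show that identifying a continuous vector field requires dense observations, while smaller sets suffice for analytic fields. Boullé et al. (2026) identify coefficients in a finite analytic dictionary. Tong et al. (2026) use analyticity of the architecture to reason outside the training support. These works assume either dense observations or analytic candidates. We assume neither, and we do not observe the intermediate states.

**Iterative roots.** Roots and centralizers of smooth maps are classical (Kopell, 1970; Kuczma et al., 1990), as is analytic regularity of conjugacies between expanding circle maps (Shub and Sullivan, 1985). If $g^{\circ k}=z$ holds everywhere, then $g$ commutes with $z$ and can be studied by linearizing $z$ at a fixed point. Here the equation holds only on a small ball, which trajectories may leave at once, so commutation is unavailable. We borrow from Sternberg (1957) the idea that a contraction damps germs vanishing to high order. On the circle we also use a theorem of Mañé (1985). To our knowledge, unique continuation for the class of $k$-th iterates has not been studied before.

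## 3 Self-Iteration Can Force Extrapolation from a Small Training Region

**Notation.** The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with its flat distance, and $g^k$ denotes $g^{\circ k}$. For $K>1$, define
$$
\mathcal F(K)=\{g\in C^\infty(\mathbb T^d,\mathbb T^d):\|Dg\|\le K\},\qquad \mathcal F_k(K)=\{g^k:g\in\mathcal F(K)\}.
$$
The target $z\in\mathcal F_k(K)$ is *expanding*: for some $\Lambda>1$, we have $|Dz(x)u|\ge\Lambda|u|$ for all $x$ and $u$. In particular $\Lambda\le K^k$.

The training region $P$ is an open ball of radius $\ell<1/2$. Let $\mathcal P$ be uniform on $P$ and $\mathcal Q$ uniform on its complement, and set
$$
L_{\mathcal D}(F)=\mathbb E_{x\sim\mathcal D}\operatorname{dist}(F(x),z(x))^2 .
$$
A block $g\in\mathcal F(K)$ *interpolates* if $g^k=z$ on $P$. The ID minimizers are exactly the $k$-th iterates of interpolating blocks.

**OOD failure at $k=1$.** If $\|Dz\|<K$, adding a small bump outside $P$ gives an ID minimizer with positive OOD loss.

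### 3.1 Enough Iterations Leave Only One ID Minimizer

**Assumption 3.1 (Coverage).** At least one of the following holds:
$$
\text{(C1)}\quad \ell>\frac{\sqrt d}{2}\,\frac{K^{k+1}}{\Lambda^2};\qquad\qquad \text{(C2)}\quad d=1\ \text{ and }\ \ell>\frac K\Lambda .
$$

Either condition implies $\Lambda>K$, and hence $k\ge2$. Suppose $z=f^k$ for a teacher block $f$ that expands by a factor $\lambda>1$. On the circle, $\ell>K\lambda^{-k}$ then suffices, however large $K$ is. In any dimension, the required radius decays exponentially in $k$ whenever $K<\lambda^2$.

Let $\mathcal E$ be the space of expanding maps with the $C^\infty$ topology. A subset is *residual* if it contains a countable intersection of dense open sets.

**Theorem 3.2.** *There is a residual set $\mathcal R\subset\mathcal E$, depending only on $d$, with the following property. Suppose Assumption 3.1 holds, and either*

*(a) $z$ is real analytic, or*

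*(b) $z=f^k$ with $f\in\mathcal R$.*

*Then*
$$
\operatorname*{arg\,min}_{F\in\mathcal F_k(K)}L_{\mathcal P}(F)=\{z\}.
$$
*In case (a), every interpolating block is real analytic.*

The learner is never restricted to analytic or expanding blocks. In case (b), the target itself is only assumed smooth.

**A first-order illustration.** Take $z(x)=2^kx$, $P=(-\ell,\ell)$ and $g(x)=2x+\varepsilon v(x)$. To first order in $\varepsilon$, interpolation says
$$
v(y)=-\sum_{j=1}^{k-1}2^{j}v(2^{-j}y)\qquad\text{for }|y|<2^{k-1}\ell .
$$
Two differentiations replace the coefficients $2^j$ by $2^{-j}$, whose sum is less than one. So once $2^{k-1}\ell>1/2$, we get $v''=0$ on the whole circle, and then $v=0$.

**Proof road map.** The proof is in Appendix A. Coverage implies that every state is reached from a training input just before the last step. We choose these trajectories so that they contract when run backward, even if $g$ has attracting cycles. The labels then express $g$ near each state in terms of $g$ on smaller neighborhoods of earlier states. Solving these relations by iteration, starting from Taylor polynomials, gives uniformly bounded holomorphic approximations to the inverse branches of $g$. This proves (a). The argument needs only finitely many derivatives, so compactness and Baire's theorem give (b).

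### 3.2 Small ID Loss Implies Small OOD Loss

Analytic continuation is usually very unstable. The continuation performed by a loop loses only an arbitrarily small exponent.

**Theorem 3.3.** *Assume the hypotheses of Theorem 3.2, in either case. Let $\mathcal C\subset\mathcal F(K)$ satisfy $\sup_{g\in\mathcal C}\|Dg\|_{C^r}<\infty$ for each $r$. For every $\theta\in(0,1)$ there is a constant $C$ such that*
$$
L_{\mathcal Q}(g^k)\le\sup_{x\in\mathbb T^d}\operatorname{dist}(g^k(x),z(x))^2\le C\,L_{\mathcal P}(g^k)^{\theta}\qquad\text{for all }g\in\mathcal C .
$$
*The second inequality can fail for $\theta=1$.*

The derivative bounds may grow arbitrarily fast in $r$, so $\mathcal C$ can contain bump perturbations. The theorem converts any ID learning rate over $\mathcal C$ into nearly the same rate under every test distribution. See Appendix B for the proof.

### 3.3 Example: A Fixed Target with a Growing Number of Loops

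To isolate the effect of $k$, we fix both the target and the end-to-end Lipschitz budget.

**Corollary 3.4.** *Let $z(x)=Nx$ for an integer $N\ge2$, let $\Gamma>1$, and center $P$ at $0$. For each $k$ such that $N^{1/k}$ is an integer, train over $\mathcal F_k((\Gamma N)^{1/k})$ and put*
$$
\ell_k=\frac{\sqrt d}{2}\,N^{-1+1/k}.
$$

1. ***(ID fit is perfect.)*** *The minimum ID loss is zero.*
2. ***(Failure below the threshold.)*** *If $\ell<\ell_k$, some ID minimizer has positive OOD loss.*
3. ***(Recovery above the threshold.)*** *If $\ell>\Gamma^{1+1/k}\ell_k$, the only ID minimizer is $z$.*

For instance, take $d=1$, $N=4096$, $\Gamma=5/4$ and $\ell=0.0015$, so that training sees $0.3\%$ of the circle. The ID loss is zero for each $k\in\{1,2,3,4,6,12\}$. Incorrect minimizers exist for $k=1,2,3$. For $k=4,6,12$, every minimizer is correct on the remaining $99.7\%$.

### 3.4 The Gain Disappears When a Hypothesis Is Dropped

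**Proposition 3.5.** *Let $d=1$ and $k\ge2$. In each situation below, some predictor has $L_{\mathcal P}=0$ and $L_{\mathcal Q}>0$. In the first three, $z(x)=a^kx$ for an integer $a$ with $2\le a<K$. In the first four, $P$ is arbitrary.*

1. ***(No weight tying.)*** *Predictors are compositions of $k$ separate blocks from $\mathcal F(K)$.*
2. ***(No smoothness.)*** *The block ranges over all $K$-Lipschitz maps.*
3. ***(No Lipschitz bound.)*** *The block ranges over all $C^\infty$ maps.*
4. ***(No expansion.)*** *The class is $\mathcal F_k(K)$, and $z$ is an irrational rotation.*
5. ***(No genericity.)*** *The class is $\mathcal F_2(8)$, and $z=f^2$ for a particular $f\in\mathcal E$, with $P$ chosen so that Assumption 3.1 holds.*

Item 4 is the direct continuous analogue of the cycle task, and it gives no uniqueness. In item 3, the model uses the held-out region as scratch space. Corollary 3.4 and Proposition 3.5 are proved in Appendix C.

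## 4 Conclusion and Discussion

Self-iteration of a nonparametric class can recover all but an exponentially small part of the domain. It does so at zero ID loss, so the gain is invisible to validation on the training region.

These results concern the hypothesis class on an idealized state space. They do not address whether gradient descent finds a good block. The constant in Theorem 3.3 comes from compactness, and we do not control its dependence on $k$. Two questions remain open. Does $\ell\gtrsim K/\Lambda$ suffice when $d\ge2$? Does a stronger coverage condition give uniqueness for every smooth expanding teacher?

## Appendix A. Proof of Theorem 3.2

### A.1 Overview

Fix $k\ge2$ and $P$. We write $G:\mathbb R^d\to\mathbb R^d$ for a lift of $g$. If $g$ is a local diffeomorphism, then it is a covering, and $G$ is a diffeomorphism. The derivative of $g\mapsto g^k$ in a direction $v:\mathbb T^d\to\mathbb R^d$ is
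$$
(\mathcal J_gv)(x)=\sum_{i=0}^{k-1}Dg^{k-1-i}(g^{i+1}(x))\,v(g^i(x)).
$$
Call an interpolating block *rigid* if $g^k=z$ everywhere and, for some finite $r$, no nonzero $v\in C^r$ has $\mathcal J_gv=0$ on $P$. We prove that all interpolating blocks are rigid. The condition on $\mathcal J_g$ is needed for Theorem 3.3.

A $C^1$ local diffeomorphism $g$ is *anchored* in $P$ if there are compact sets $P_0\subset P$ and $S\subset\mathbb T^d$ and an integer $n\ge1$ such that:

- **(A1)** Every $y\in\mathbb T^d$ equals $g^{k-1}(x)$ for some $x\in P_0$ with $x,g(x),\dots,g^{k-2}(x)\in S$.
- **(A2)** $\|Dg^n(x)^{-1}\|<1/2$ whenever $x,g(x),\dots,g^{n-1}(x)\in S$.

We let $M\ge1$ denote a bound on $\|Dg\|$ and $\|(Dg)^{-1}\|$.

### A.2 Interpolating Blocks Are Anchored

**Theorem A.1** (Mañé, 1985; see de Melo and van Strien, 1993, Section III.5). *Let $g$ be a $C^2$ local diffeomorphism of the circle with $|\deg g|\ge2$. Let $Y$ be the set of periodic points whose multiplier has modulus at most one.*

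1. *The periods of the points of $Y$ are bounded.*
2. *If $X$ is compact, $g(X)\subset X$ and $X\cap Y=\emptyset$, then $|(g^m)'|>2$ on $X$ for some $m\ge1$.*

**Lemma A.2.** *Under Assumption 3.1, every interpolating block is anchored in $P$.*

*Proof.* Let $P_0\subset P$ be a concentric closed ball whose radius $\ell_0$ still satisfies the assumption. For $1\le s\le k$ and $x\in P$,
$$
Dz(x)=Dg^s(g^{k-s}(x))\,Dg^{k-s}(x).\tag{1}
$$
Hence $Dg^{k-s}(x)$ expands every vector by at least $\Lambda/K^s$. By lifting line segments, the image under $G^{k-s}$ of a lift of $P_0$ contains a ball of radius $\ell_0\Lambda/K^s$.

For $s=1$ this radius exceeds $\sqrt d/2$, so $g^{k-1}(P_0)=\mathbb T^d$. By (1), $Dg$ is invertible everywhere.

**Case (C1).** Put $\Gamma=K^k/\Lambda\ge1$, and let $s$ be the least positive integer with $K^s>\Gamma$. Then $s\le k$ and $K^s\le K\Gamma$. Therefore
$$
\ell_0\Lambda/K^s\ge\ell_0\Lambda^2/K^{k+1}>\sqrt d/2,
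$$
so $g^{k-s}(P_0)=\mathbb T^d$. By (1), $\|(Dg^s)^{-1}\|\le K^{k-s}/\Lambda<1$ everywhere. Take $S=\mathbb T^d$ and let $n$ be a large multiple of $s$.

**Case (C2).** The map $G^{k-1}$ sends a lift of $P_0$, of length less than $1$, onto an interval $I$ of length greater than $2$. Thus $|\deg g|\ge2$. By Theorem A.1(1), $Y$ is compact. Also $g(Y)\subset Y$, and $g$ is injective on $Y$.

Each $y$ has two consecutive lifts $\tilde y$ and $\tilde y+1$ in the interior of $I$. Since $|\deg g|\ge2$, their images under $G^{-1}$ project to distinct preimages of $y$. At least one of these preimages lies outside $Y$. By forward invariance of $Y$, so do its further backward images.

For that choice of lift, the branches $G^{-1},\dots,G^{-(k-1)}$ avoid $Y$ on a small closed arc around $y$, and the last branch lands in $P_0$. The interiors of finitely many such arcs cover the circle. Let $S$ be the union of their images under these branches. Then $S$ is compact, is disjoint from $Y$, and satisfies (A1).

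Apply Theorem A.1(2) to $X=\bigcap_{i\ge0}g^{-i}(S)$. By compactness, $|(g^m)'|>2$ already holds on $\bigcap_{0\le i<m'}g^{-i}(S)$ for some $m'$. An orbit segment in $S$ of length $n=bm+m'$ therefore has derivative at least $2^bM^{-m'}$ in modulus. For large $b$ this gives (A2). ∎

**Lemma A.3.** *Every anchored map has a closed $C^1$ neighborhood whose members are all anchored, with common constants $n$ and $M$.*

*Proof.* By compactness, the strict inequality (A2) survives a small enlargement of $S$ and a small $C^1$ perturbation $\tilde g$ of $g$. Choose the lift $\tilde G$ close to $G$. Then $\tilde G^{-1}$ is uniformly close to $G^{-1}$.

For $x$ as in (A1), the point $\tilde x=\tilde G^{-(k-1)}(G^{k-1}(x))$ reaches the same $y$ under $\tilde g^{k-1}$, along a nearby trajectory. So (A1) holds after slightly enlarging $P_0$ and $S$. ∎

**Chains and adapted norms.** Let $g$ be anchored. For each $y$, choose a trajectory as in (A1) and list it backward as
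$$
y=y_0,\ y_1,\ \dots,\ y_{k-1}\in P_0,\qquad g(y_j)=y_{j-1}.
$$
The choice need not be continuous in $y$. In formulas involving $G$, we lift the chain so that $G(y_j)=y_{j-1}$.

Put $\mu=2^{-1/n}$. For $u\in\mathbb C^d$, define
$$
|u|_y=\sup\ \mu^{-i}\,|Dg^i(x)^{-1}u|,
$$
where the supremum is over $i\ge0$ and $x$ with $g^i(x)=y$ and $x,\dots,g^{i-1}(x)\in S$. By (A2), $|u|\le|u|_y\le2M^n|u|$. Concatenating trajectories gives
$$
|Dg^j(y_j)^{-1}u|_{y_j}\le\mu|u|_y\qquad(1\le j\le k-1).\tag{2}
$$

Let $\beta_{y,j}(t)=G^{-j}(y+t)-y_j$ and $B_{y,j}(t)=Dg^j\big(G(y_j+\beta_{y,j}(t))\big)$. The definition of $\mathcal J_g$ becomes
$$
(\mathcal J_gv)\big(y_{k-1}+\beta_{y,k-1}(t)\big)=v(y+t)+\sum_{j=1}^{k-1}B_{y,j}(t)\,v\big(y_j+\beta_{y,j}(t)\big).\tag{3}
$$
For uniformly small $t$, the left side is evaluated inside $P$.

### A.3 Anchored Blocks Inherit Analyticity from the Labels

**Lemma A.4.** *If $g^k$ is expanding, $v$ is continuous and $\mathcal J_gv=0$ on all of $\mathbb T^d$, then $v=0$.*

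*Proof.* Put $u=(Dg)^{-1}v$ and $(Tu)(x)=Dg(x)^{-1}u(g(x))$. Then $\mathcal J_gv=Dg^k\sum_{i=0}^{k-1}T^iu$, so the sum vanishes. Applying $1-T$ gives $u=T^ku$. Since $g^k$ is expanding, $T^k$ is a strict contraction in the supremum norm. Thus $u=0$. ∎

**Proposition A.5.** *Let $g$ be anchored with constants $n$ and $M$. Put $\kappa=(1+\mu)/2$, and choose an integer $r\ge2$ with*
$$
2kM^{2k}\kappa^r\le\tfrac14.\tag{4}
$$
*Suppose $g$ is $C^r$ and $g^k=z$ on $P$, where $z$ is analytic and expanding. Then $g$ is analytic, $g^k=z$ everywhere, and no nonzero $v\in C^r$ has $\mathcal J_gv=0$ on $P$.*

*Proof.*

**Step 1: Write interpolation as a fixed-point equation.** Define the centered inverse branches
$$
\gamma_y(t)=G^{-1}(G(y)+t)-y .
$$
For a family $h=(h_y)_{y\in\mathbb T^d}$ of maps fixing $0$, write $[h]_y=h_{y_{k-1}}\circ\cdots\circ h_{y_0}$.

Interpolation says that $[\gamma]_y=\zeta_y$ near $0$, where $\zeta_y$ is the centered inverse branch of $z$ at $y_{k-1}$. By compactness, this identity holds on a common real ball, and the $\zeta_y$ extend holomorphically to a common complex ball with a common bound.

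Put $A_y=Dg^{k-1}(y_{k-1})$ and
$$
(\mathcal Th)_y=h_y+A_y\big(\zeta_y-[h]_y\big).
$$
Then $\mathcal T\gamma=\gamma$. Set $\|t\|_y=|Dg(y)^{-1}t|_y$, and for small $\delta>0$ define
$$
\|e\|_*=\sup_y\ \sup_{0<\|t\|_y<\delta}\frac{|e_y(t)|}{\|t\|_y^{\,r}}.
$$
We use this norm both with real $t$ and with complex $t$. Let $p_y$ be the Taylor polynomial of $\gamma_y$ at $0$ of degree $r-1$.

**Step 2: A contraction estimate.** Let $q=\gamma$ in the real case and $q=p$ in the complex case. We claim that for every $E>0$ and all sufficiently small $\delta$,
$$
\|h-q\|_*\le E\quad\Longrightarrow\quad\|\mathcal Th-\mathcal Tq\|_*\le\tfrac12\|h-q\|_*.\tag{5}
$$
Implicit constants below may depend on $g$, $r$ and $E$, but not on $y$ or $\delta$.

Write $e=h-q$, $t_0=t$ and $t_{j+1}=h_{y_j}(t_j)$. Since $r\ge2$, we have $h_y(t)=Dg(y)^{-1}t+O(|t|^2)$. Induction and (2) give
$$
\|t_j\|_{y_j}\le\mu\|t\|_y+O(|t|^2)\le\kappa\|t\|_y\qquad(1\le j\le k-1).
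$$
In particular, all the compositions are defined.

Let $R_j=q_{y_{k-1}}\circ\cdots\circ q_{y_{j+1}}$, with $R_{k-1}$ the identity. Telescoping gives
$$
[h]_y(t)-[q]_y(t)=\sum_{j=0}^{k-1}\Big(R_j\big(h_{y_j}(t_j)\big)-R_j\big(q_{y_j}(t_j)\big)\Big).
$$
Because $DR_0(0)=A_y^{-1}$, the term $j=0$ equals $A_y^{-1}e_y(t)+O(\delta)|e_y(t)|$. Within distance $O(\delta)$ of $0$ we have $\|DR_j\|\le2M^k$. So each other term has size at most $2M^k\kappa^r\|e\|_*\|t\|_y^r$.

Now $(\mathcal Th-\mathcal Tq)_y=e_y-A_y([h]_y-[q]_y)$, and the leading term $e_y$ cancels. Hence
$$
\|\mathcal Th-\mathcal Tq\|_*\le\big(O(\delta)+2kM^{2k}\kappa^r\big)\|e\|_* .
$$
Together with (4), this proves (5).

**Step 3: The block is analytic.** The maps $(\mathcal Tp-p)_y=A_y(\zeta_y-[p]_y)$ are holomorphic and uniformly bounded on a fixed complex ball. They vanish to order $r$ at $0$, because $p$ and $\gamma$ have the same jets of order $r-1$. The Schwarz lemma and Taylor's theorem therefore give a constant $E_0$, independent of small $\delta$, such that
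$$
\|\mathcal Tp-p\|_*\le E_0\ \ \text{(complex $t$)},\qquad \|p-\gamma\|_*\le E_0\ \ \text{(real $t$)}.
$$
Apply (5) with $E=2E_0$.

In the complex case, $\mathcal T$ preserves the set of holomorphic families with $\|h-p\|_*\le2E_0$. So the iterates $(\mathcal T^mp)_y$ are holomorphic and uniformly bounded on $\{\|t\|_y<\delta\}$.

These iterates are real for real $t$. The real case of (5) gives $\|\mathcal T^mp-\gamma\|_*\le2^{-m}E_0$. By Montel's theorem, each $\gamma_y$ extends holomorphically near $0$. Thus $G^{-1}$, and hence $g$, is analytic. The identity theorem gives $g^k=z$ everywhere.

**Step 4: The linearization is injective.** Suppose $v\in C^r$ and $\mathcal J_gv=0$ on $P$. By (3), the family $v_y(t)=v(y+t)$ is fixed by the linear operator
$$
(\mathcal We)_y=-\sum_{j=1}^{k-1}B_{y,j}\cdot(e_{y_j}\circ\beta_{y,j}).
$$
By Step 3, $B_{y,j}$ and $\beta_{y,j}$ extend holomorphically to a common ball, with common bounds.

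Redefine $\|\cdot\|_*$ using $|t|_y$ in place of $\|t\|_y$. For small $\delta$, we have $\|B_{y,j}(t)\|\le2M^k$, and (2) gives $|\beta_{y,j}(t)|_{y_j}\le\kappa|t|_y$. By (4), $\mathcal W$ has norm at most $1/4$, for both real and complex $t$.

Let $\pi_y$ be the Taylor polynomial of $v_y$ of degree $r-1$. As in Step 3, $\mathcal W\pi-\pi$ has finite complex norm. Hence
$$
\mathcal W^m\pi=\pi+\sum_{i<m}\mathcal W^i(\mathcal W\pi-\pi)
$$
converges to a holomorphic family. For real $t$, we have $\mathcal W^m\pi-v=\mathcal W^m(\pi-v)\to0$.

So $v$ is analytic. Then $\mathcal J_gv$ is analytic and vanishes on $P$, so it vanishes everywhere. Lemma A.4 gives $v=0$. ∎

Lemma A.2 and Proposition A.5 prove case (a), including rigidity.

### A.4 Generic Smooth Teachers

Fix $k\ge2$ and a ball $P$ with rational center and radius. The $C^1$ topology is second countable. By Lemma A.3, the anchored maps are therefore covered by countably many closed sets $\mathcal U_i$ of anchored maps, on each of which Proposition A.5 applies with a single exponent $r_i$.

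For an integer $b\ge1$, call $f\in\mathcal E$ *$(i,b)$-bad* if there is $g\in\mathcal U_i$ with $\|Dg\|_{C^{r_i}}\le b$ and $g^k=f^k$ on $P$, such that at least one of the following holds:

- $\sup_x\operatorname{dist}(g^k(x),f^k(x))\ge1/b$;
- $\mathcal J_gv=0$ on $P$ for some $v$ with $\|v\|_{C^0}=1$ and $\|v\|_{C^{r_i+1}}\le b$.

Suppose a sequence of $(i,b)$-bad maps converges to an analytic $f\in\mathcal E$. Pass to a subsequence on which the same alternative holds. By Arzelà–Ascoli, we may assume that the witnesses $g$, and $v$ if present, converge in $C^{r_i}$.

The limit block lies in $\mathcal U_i$ and satisfies $g^k=f^k$ on $P$. Either its $k$-th iterate differs from $f^k$ somewhere, or it has a nonzero kernel element in $C^{r_i}$. Both possibilities contradict Proposition A.5.

Analytic maps are dense in $\mathcal E$, by trigonometric approximation. So the $(i,b)$-bad maps form a nowhere dense set. Let $\mathcal R$ be the complement of the union of these sets over all $i$, $b$, $k$ and rational $P$. It is residual, and it is dense because $\mathcal E$ is a Baire space.

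Finally, let $z=f^k$ with $f\in\mathcal R$, and suppose Assumption 3.1 holds. Shrink $P$ to a rational ball that still satisfies the assumption. By Lemma A.2, any interpolating block lies in some $\mathcal U_i$. Since $f$ is not $(i,b)$-bad for any $b$, this block is rigid, with exponent $r_i+1$. This proves case (b). ∎

## Appendix B. Proof of Theorem 3.3

The first inequality is immediate. Suppose the second fails for some $\theta<1$. Then there are $g_m\in\mathcal C$ with
$$
\sup_x\operatorname{dist}(g_m^k(x),z(x))^2>m\,L_{\mathcal P}(g_m^k)^\theta.\tag{6}
$$
The left side is bounded, so $L_{\mathcal P}(g_m^k)\to0$. Along a subsequence, $g_m$ converges in $C^\infty$ to an interpolating block $g$. By Appendix A, $g$ is anchored and rigid.

**Step 1: A linear estimate.** Choose $r$ so large that $kM^k\mu^r\le1/2$ and no nonzero $v\in C^{r-1}$ has $\mathcal J_gv=0$ on $P$. For $v\in C^r$, put
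$$
\nu=\sup_y\ \sup_{u\in\mathbb R^d\setminus\{0\}}\frac{|D^rv(y)[u,\dots,u]|}{|u|_y^{\,r}} .
$$
Differentiate (3) $r$ times at $t=0$ in the direction $u$. By (2), the top-order part of each summand is at most $M^k\mu^r\nu|u|_y^r$. Therefore
$$
\nu\le\tfrac12\nu+C\|\mathcal J_gv\|_{C^r(P)}+C\|v\|_{C^{r-1}} .
$$
By polarization, $\nu$ controls all derivatives of order $r$. Hence
$$
\|v\|_{C^r}\le C\|\mathcal J_gv\|_{C^r(P)}+C\|v\|_{C^{r-1}} .
$$

The last term can be removed. Otherwise there would be a sequence with $C^r$ norm one whose images under $\mathcal J_g$ tend to zero in $C^r(P)$. A subsequence would converge in $C^{r-1}$ to a kernel element, which is nonzero by the displayed inequality. This contradicts the choice of $r$. Thus
$$
\|v\|_{C^r}\le C\|\mathcal J_gv\|_{C^r(P)}.\tag{7}
$$

**Step 2: The nonlinear error.** Choose lifts $G_m=G+v_m$, with $v_m$ periodic and $v_m\to0$ in $C^\infty$. Put $\Delta_m=G_m^k-G^k$. Telescoping gives
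$$
\Delta_m(x)=\sum_{i=0}^{k-1}\left(\int_0^1DG_m^{k-1-i}\big(G^{i+1}(x)+s\,v_m(G^i(x))\big)\,ds\right)v_m(G^i(x)).
$$
The matrix coefficients converge in $C^r$ to those of $\mathcal J_g$. So $\|\Delta_m-\mathcal J_gv_m\|_{C^r}=o(1)\|v_m\|_{C^r}$. For large $m$, (7) then yields
$$
\|\Delta_m\|_{C^0(\mathbb T^d)}\le C\|v_m\|_{C^r}\le C'\|\Delta_m\|_{C^r(P)} .
$$

**Step 3: Interpolation.** Take an integer $\sigma$ with $(1-\theta)\sigma>r+d/2$. Sobolev embedding and interpolation on the ball $P$ give
$$
\|\Delta_m\|_{C^r(P)}\le C\|\Delta_m\|_{L^2(P)}^{\theta}\,\|\Delta_m\|_{H^\sigma(P)}^{1-\theta}.
$$
The last factor is bounded in $m$. Since $g^k=z$, we have $|\Delta_m|=\operatorname{dist}(g_m^k,z)$ pointwise for large $m$. The last two displays, squared, contradict (6).

The counterexample for $\theta=1$ is at the end of Appendix C. ∎

## Appendix C. Proofs of Corollary 3.4 and Proposition 3.5

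**Corollary 3.4.** Put $a=N^{1/k}$ and $f(x)=ax$. The block $f$ proves item 1. Item 3 is Theorem 3.2(a), using (C1) with $\Lambda=N$.

For item 2, the sets $P,f(P),\dots,f^{k-1}(P)$ lie within distance $a^{k-1}\ell<\sqrt d/2$ of $0$. They therefore miss a neighborhood of $(\frac12,\dots,\frac12)$. Let $v\ne0$ be smooth and supported in that neighborhood. For small $\varepsilon$, the block $g=f+\varepsilon v$ obeys the Lipschitz bound and interpolates.

By Lemma A.4, $\mathcal J_fv$ is not identically zero. So for small $\varepsilon\ne0$, the map $g^k$ differs from $z$ on a nonempty open set, which is disjoint from $P$. ∎

**Proposition 3.5.** In items 1–3, put $f(x)=ax$ and $N=a^k$.

*Item 1.* Add a small bump supported outside $P$ to the first block, and keep the other blocks equal to $f$.

*Item 2.* Choose an open $N$-adic interval $J$ disjoint from $P$, and a nonzero $\eta_0\in C_c^\infty(J)$. Let $\tau(x)$ be the first time $i\ge0$ at which $z^i(x)\in J$. Define
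$$
\eta(x)=N^{-\tau(x)}\,\eta_0\big(z^{\tau(x)}(x)\big),
$$
with $\eta(x)=0$ if there is no such time.

Since $N$-adic intervals are nested or disjoint, each set $\{\tau=i\}$ is a union of components of $z^{-i}(J)$. So the truncation $\eta_m=\eta\mathbf 1_{\{\tau\le m\}}$ is a finite sum of disjoint smooth bumps, and $|\eta_m'|\le\|\eta_0'\|_\infty$. The uniform limit $\eta$ is Lipschitz.

For small $\varepsilon>0$, the map $h=\mathrm{id}+\varepsilon\eta$ is a homeomorphism preserving $J$, and $g=h\circ f\circ h^{-1}$ is $K$-Lipschitz. Moreover,
$$
g^k(h(x))-z(h(x))=\varepsilon\big(\eta(z(x))-N\eta(x)\big).\tag{8}
$$
The right side vanishes outside $J$, so $g^k=z$ on $P$. Where $|\eta_0|$ is maximal, it has modulus at least $\varepsilon(N-1)\|\eta_0\|_\infty$.

*Item 3.* Outside $\overline P$, choose disjoint closed arcs $J_1,\dots,J_{k-1}$ and a further point $x_0$ with $z(x_0)\ne x_0$. Let $g$ map $\overline P\to J_1\to\cdots\to J_{k-1}$ by affine bijections. Define $g$ on $J_{k-1}$ so that $g^k=z$ on $\overline P$. Set $g(x_0)=x_0$ and extend smoothly.

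*Item 4.* Let $z(x)=x+\alpha$ and $f(x)=x+\alpha/k$. Choose $x_0$ and $n\ge1$ with $x_0,\,x_0+n\alpha\notin\overline P$. Let $\eta_0$ be a narrow smooth bump at $x_0$, and put $\eta(x)=\sum_{i=1}^n\eta_0(x-i\alpha)$. Then
$$
\eta(x+\alpha)-\eta(x)=\eta_0(x)-\eta_0(x-n\alpha)
$$
is not identically zero and is supported away from $\overline P$. Define $h$ and $g$ as in item 2. For small $\varepsilon$ we have $g\in\mathcal F(K)$, and (8) with $N=1$ gives the claim.

*Item 5.* Let $P=(-\frac15,\frac15)$, and let $b\ne0$ be smooth and supported in $(\frac15,\frac3{10})$. Put
$$
f(x)=7x+\varepsilon b(x),\qquad g(x)=f(x+\tfrac12).
$$
For small $\varepsilon>0$, both blocks lie in $\mathcal F(8)$ and we may take $\Lambda>40$, so (C2) holds. On the circle,
$$
f^2(x)=f\big(7x+\varepsilon b(x)\big),\qquad g^2(x)=f\big(7x+\varepsilon b(x+\tfrac12)\big).
$$
These agree on $P$. Since $f$ is locally injective, they differ wherever $b(x)\ne0$. ∎

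**Failure of Theorem 3.3 at $\theta=1$.** Take the target of item 2 and any $P$ satisfying Assumption 3.1. Repeat that construction with the smooth truncation $\eta_m$ and a coefficient $\varepsilon_m>0$. Choose $\varepsilon_m\to0$ so fast that the resulting blocks $g_m\in\mathcal F(K)$ converge to $f$ in $C^\infty$. Then $\mathcal C=\{g_m\}$ satisfies the derivative bounds.

Outside $J$, the right side of (8) is now nonzero only where $\tau=m+1$, and there it has modulus at most $\varepsilon_mN^{-m}\|\eta_0\|_\infty$. Hence
$$
L_{\mathcal P}(g_m^k)\le\varepsilon_m^2N^{-2m}\|\eta_0\|_\infty^2,\qquad
\sup_x\operatorname{dist}(g_m^k(x),z(x))^2\ge\varepsilon_m^2(N-1)^2\|\eta_0\|_\infty^2 .
$$
No constant $C$ works for all $m$. ∎
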